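# The Basin of Attraction of Community-Enhanced Network Alignment (CESSNA): Optimal Order and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

CESSNA is a block Frank–Wolfe method for matching two graphs with known communities. For correlated stochastic blockmodels with $K$ communities of size $c$, Yu, Sussman and Lyzinski proved, under an additional expectation hypothesis, that it converges in two steps from permutations with order $\sqrt K\,c^{1/2+\delta}$ correct vertices per community. We remove the hypothesis and lower the requirement to order $\sqrt{c\log c/K}$, for every $K$ and every doubly stochastic start. This order is optimal: for fixed $K$ and correlations below one, the objective has spurious strict local maxima with $\sqrt{2c\log c/K}$ correct vertices per community. In balanced models we also find the exact constant at which spurious stationary points disappear. It is the sharp threshold for the number of seeds that makes CESSNA converge from every start. For Erdős–Rényi graphs on $n$ vertices with correlation $\rho$, the threshold is $\sqrt{6n\log n}/\rho$.

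## 1 INTRODUCTION

Let $A$ and $B$ be the adjacency matrices of two networks whose vertices are related by an unknown bijection. Graph matching asks us to recover that bijection from the edges. A common approach relaxes the problem to doubly stochastic matrices and applies the Frank–Wolfe (FW) method, as in the FAQ algorithm (Vogelstein et al., 2015). `CESSNA` (Yu et al., 2026) does this one community at a time.

The relaxed objective is not concave, so the outcome depends on the start. In practice the start is often computed from the graphs themselves, and a useful guarantee should therefore cover all sufficiently accurate starts simultaneously. Theorem 1 of Yu et al. (2026) is such a guarantee. We determine how much accuracy is really needed, in three results.

1: Order $\sqrt{c\log c/K}$ correct vertices per community suffice for two-step convergence. No expectation hypothesis or restriction on $K$ is needed (Theorem 1).

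2: At a smaller constant times the same order, there are wrong permutations from which `CESSNA` never moves (Theorem 2).

3: In balanced models, we determine the largest trace of a spurious stationary point up to a factor $1+o(1)$. This gives a sharp threshold for the global convergence of seeded `CESSNA` (Theorems 2 and 3).

## 2 THE GRAPH MATCHING PROBLEM

Partition $[n]$ into communities $C_1,\dots,C_K$ of sizes $n_1,\dots,n_K$. Let $\mathcal D$ be the set of block-diagonal doubly stochastic matrices $X=X_1\oplus\dots\oplus X_K$, and let $\mathcal P\subset\mathcal D$ be its permutation matrices. With $\langle X,Y\rangle=\operatorname{tr}(XY^\top)$, the indefinite relaxation is
$$\max_{X\in\mathcal D}f(X),\qquad f(X)=\langle AXB,X\rangle .$$
We take the true correspondence to be $I$, so $\operatorname{tr}X$ measures accuracy. *Seeds* are vertices, chosen independently of the graphs, whose true matches are given and held fixed.

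The closest earlier work is Fang et al. (2018), whose argument Yu et al. (2026) adapt. It shows that FAQ converges in two steps from every convex combination of permutations with trace at least a constant times $n^{1/2+\delta}$. It gives no converse.

The order $\sqrt{n\log n}$ was known to suffice for a related one-step greedy procedure when the start is *independent* of the graphs. This was shown for dense Erdős–Rényi graphs by Yu et al. (2021) and for Gaussian weights by Araya et al. (2022). The uniform guarantee in the latter paper requires a fraction of correct vertices close to one. Our lower bounds concern $f$ and FW-type algorithms only, since other polynomial-time methods match dense graphs without any seeds (Ding and Li, 2023).

Several of our tools come from earlier work. Theorem 1 follows the plan of Fang et al. (2018), with a coarse step followed by an exact step. Theorem 2 uses a second moment truncated over vertex subsets, as in Wu et al. (2023). We boost it by concentration, an idea of Frieze (1990) that Du et al. (2023) applied to graph alignment. This leaves some vertices unstable, a difficulty that Minzer et al. (2023) overcame by other means for friendly bisections. We repair those vertices using edges held in reserve. Theorem 3 uses a two-level union bound of the kind familiar from the generalized random energy model (Derrida, 1985).

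## 3 METHOD AND THEORETICAL ANALYSIS

### 3.1 CESSNA

One *step* of `CESSNA` visits all blocks in a fresh uniformly random order. At block $j$, with $X$ the current iterate including all earlier updates, it does the following.

i. Choose a permutation matrix $Q_j$ maximizing $\langle (AXB)_{jj},Q_j\rangle$.

ii. Replace $X_j$ by $(1-w)X_j+wQ_j$, with $w\in[0,1]$ chosen to maximize $f$.

Ties are broken arbitrarily, and we do not stop early. With seeds, $X$ and each $Q_j$ must fix the seeds. The case $K=1$ is FAQ.

### 3.2 Theoretical Convergence

**Definition 1** (CorrSBM). The matrices $A,B$ are symmetric with zero diagonal, and the pairs $(A_{uv},B_{uv})$, $u<v$, are independent. For $u\in C_i$ and $v\in C_j$, both entries are Bernoulli$(p_{ij})$ and their correlation is $\rho_{ij}$. We write
$$\gamma_{ij}=\rho_{ij}p_{ij}(1-p_{ij}),\qquad v_{ij}=p_{ij}^2(1-p_{ij})^2,$$
$$\gamma=\min_{i,j}\gamma_{ij},\qquad \Gamma_j=\sum_i\gamma_{ij},\qquad V_j=\sum_iv_{ij}.$$

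**Theorem 1.** *Suppose $\gamma>0$ and all $n_i\le c$, where $c\ge2$. Put $\tau=2400\,\gamma^{-2}\sqrt{n\log c}$. With probability at least $1-6c^{-n}-n^2e^{-\gamma^2n/200}$, `CESSNA`, with or without seeds, reaches $I$ in at most two steps from every $X\in\mathcal D$ such that $\operatorname{tr}X_i\ge\tau n_i/n$ for all $i$.*

For equal sizes and constant $\gamma$, this asks for trace $O(\sqrt{c\log c/K})$ in each block. That is smaller than the requirement of Yu et al. (2026) by a factor of order $Kc^{\delta}/\sqrt{\log c}$. Their side conditions also force $K=o(\sqrt c)$, while here $K$ is arbitrary.

In the next two theorems, $K$ and all $p_{ij},\rho_{ij}\in(0,1)$ are fixed, every community has size $c\to\infty$, and
$$h=\sqrt{c\log c}.$$
Call the model *balanced* if $\Gamma_j=\Gamma$ and $V_j=V$ do not depend on $j$. Erdős–Rényi and planted partition models are balanced. For such models put
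$$\kappa_*=\frac{\sqrt{6V}}{\Gamma}.$$

**Theorem 2.** *Fix $\kappa>0$, and assume one of the following:*

*(a) $\kappa\le\min_j\sqrt{2V_j}/\Gamma_j$;*

*(b) the model is balanced and $\kappa<\kappa_*$.*

*Prescribe $\lceil\kappa h\rceil$ vertices in each community. With probability $1-o(1)$, there is $P\in\mathcal P$ that fixes these vertices, has $\operatorname{tr}P_i=\kappa h+O(\log c)$ for all $i$, and satisfies*
$$\langle APB,\,P-Q\rangle>0\qquad\text{for all }Q\in\mathcal P\setminus\{P\}.$$
*Thus $P$ is a strict local maximum of $f$, and `CESSNA` started at $P$ stays there.*

By Cauchy–Schwarz, $\Gamma_j\le\sqrt{KV_j}$, so (a) always allows $\kappa=\sqrt{2/K}$. The order $\sqrt{c\log c/K}$ in Theorem 1 therefore cannot be lowered, however many steps are allowed.

**Theorem 3.** *Suppose the model is balanced, and fix $\kappa>\kappa_*$. With probability $1-o(1)$, the graphs have both of the following properties.*

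*(i) Every $X\in\mathcal D\setminus\{I\}$ with $\operatorname{tr}X\ge K\kappa h$ satisfies $\langle AXB,I-X\rangle>0$, and so is not stationary.*

*(ii) With at least $\kappa h$ seeds per community, `CESSNA` reaches $I$ from every start in $O(1)$ expected steps, the expectation being over the block orders.*

Theorems 2(b) and 3 identify $\kappa_*h$ per community as the sharp threshold, both for spurious stationary points and for seeded convergence from every start. For $K=1$ it equals $\sqrt{6n\log n}/\rho$. The proofs are in the supplement.

## 4 CONCLUSION

The accuracy that guarantees convergence of `CESSNA` has order exactly $\sqrt{c\log c/K}$ per community. In balanced models, the constant $\kappa_*$ governs both the landscape of $f$ and the seeded algorithm. We have not determined the leading constant for *unseeded* two-step convergence. It is at least $\kappa_*$ and may be larger, because an unseeded step can lose correct vertices.

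# Supplementary Materials

Let $\Lambda_{uv}=p_{ij}$ for $u\in C_i$, $v\in C_j$, including $u=v$. Put
$$a=A-\Lambda,\qquad b=B-\Lambda,\qquad G(X)=aXb .$$
For $X\in\mathcal D$ we have $X\Lambda=\Lambda X=\Lambda$, and likewise for $X^\top$. Hence $\langle AXB,Y\rangle-\langle G(X),Y\rangle$ does not depend on $X,Y\in\mathcal D$, and we may replace $AXB$ by $G(X)$ throughout.

Along a line search, the derivative of $f$ is affine in $w$ and nonnegative at $w=0$. So **if the derivative at $w=1$ is positive, the step is full**, meaning $w=1$.

We repeatedly use McDiarmid's inequality: a function of independent variables with bounded differences $c_e$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum_e c_e^2)$. The matrix $P_\pi$ has ones at the positions $(u,\pi u)$. "W.h.p." means with probability $1-o(1)$.

## 1 Proof of Theorem 1

### 1.1 One Step Convergence

**Proposition 1.** *Suppose $\gamma n\ge10$. With probability at least $1-n^2e^{-\gamma^2n/200}$, every $X\in\mathcal D$ with $n-\operatorname{tr}X\le\gamma n/8$ has $G(X)_{uu}>G(X)_{uv}$ for all $u\ne v$, and one step from $X$ ends at $I$.*

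*Proof.* Apart from the terms $w\in\{u,v\}$, the entry $G(I)_{uv}=\sum_wa_{uw}b_{wv}$ is a sum of independent variables in $[-1,1]$. By Hoeffding's inequality, with the stated probability, for all $u\neq v$,
$$G(I)_{uu}\ge\gamma(n-1)-\gamma n/10,\qquad G(I)_{uv}\le2+\gamma n/10 .$$
These bounds differ by more than $\gamma n/2$. Every entry of $G(X)-G(I)$ has absolute value at most
$$\sum_{w,z}|X_{wz}-I_{wz}|=2(n-\operatorname{tr}X)\le\gamma n/4 .$$
This proves the first claim, so the search direction in any block is the identity. The first claim also applies at the end of the search segment, so the step is full unless the block is already correct. The trace does not decrease, and the argument repeats for the next block. □

### 1.2 Two Step Convergence

Condition on the order of the first step, and number the blocks in that order. Below, $a_{ji}$ and $b_{ij}$ denote blocks of $a$ and $b$. Put $W=6n^{3/2}\sqrt{\log c}$.

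**Lemma 1.** *With probability at least $1-6c^{-n}$, for all $X,Y\in\mathcal D$, all $J\subseteq[K]$ and each relation $\star\in\{<,=,>\}$,*
$$\Big|\sum_{j\in J}\sum_{i\star j}\big(\langle a_{ji}X_ib_{ij},Y_j\rangle-\gamma_{ij}\operatorname{tr}X_i\operatorname{tr}Y_j\big)\Big|\le W .$$

*Proof.* By bilinearity, it suffices to take $X=P_\pi$ and $Y=P_\sigma$. The random terms are $a_{uw}b_{\pi w,\sigma u}$. Such a term has nonzero mean only in three cases: $(\pi w,\sigma u)=(w,u)$; $(\pi w,\sigma u)=(u,w)$; or $u=w$. Hence
$$\big|\mathbb E\langle a_{ji}X_ib_{ij},Y_j\rangle-\gamma_{ij}\operatorname{tr}X_i\operatorname{tr}Y_j\big|\le2n_j\mathbf 1\{i=j\}.\tag{1}$$

Changing the two graphs at one vertex pair changes the sum by at most $4$. A deviation of $4n^{3/2}\sqrt{\log c}$ from the mean therefore has probability at most $2c^{-4n}$. There are at most $3\cdot2^Kc^{2n}\le3c^{3n}$ choices of $(\pi,\sigma,J,\star)$. □

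**Proposition 2.** *Assume the event of Lemma 1. Suppose a step takes $X$ to $X'$, and let $X^{j}$ be the iterate just before block $j$ is updated. If $\operatorname{tr}X^j\ge\tau'>0$ for all $j\in J$, then*
$$\sum_{j\in J}(n_j-\operatorname{tr}X_j')\le\frac{12W}{\gamma\tau'} .$$

*Proof.* The blocks of $X^j$ are $X'_i$ for $i<j$ and $X_i$ for $i\ge j$. Optimality of $Q_j$ and six uses of Lemma 1 give
$$0\le\sum_{j\in J}\langle G(X^j)_{jj},Q_j-I\rangle\le-\gamma\tau'\sum_{j\in J}(n_j-\operatorname{tr}Q_j)+6W .$$

Let $J'$ consist of those $j\in J$ for which the step is not full and $\operatorname{tr}Q_j>\operatorname{tr}X_j$. Let $Y^j$ be $X^j$ with block $j$ replaced by $Q_j$. For $j\in J'$, we have $\operatorname{tr}Y^j\ge\tau'$, and the derivative at $w=1$ is nonpositive. Thus
$$0\ge\sum_{j\in J'}\langle G(Y^j)_{jj},Q_j-X_j\rangle\ge\gamma\tau'\sum_{j\in J'}(\operatorname{tr}Q_j-\operatorname{tr}X_j)-6W .$$
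Finally, $\operatorname{tr}X_j'\ge\operatorname{tr}Q_j$ on $J\setminus J'$, and $\operatorname{tr}X_j'\ge\operatorname{tr}X_j$ on $J'$. Adding the two bounds finishes the proof. □

*Proof of Theorem 1.* We may assume $\tau\le n$, which implies $\gamma n\ge10$. With $\tau'=\tau/4$, the bound in Proposition 2 is at most $\gamma n/8$.

First take $J=\{j:\sum_{i<j}n_i\le n/2\}$. For these $j$, the blocks not yet updated give $\operatorname{tr}X^j\ge\tau/2$. The blocks in $J$ contain at least $n/2$ vertices, so they finish with total trace at least $n/2-\gamma n/8\ge n/4\ge\tau'$. Consequently $\operatorname{tr}X^j\ge\tau'$ for every $j$.

Proposition 2 with $J=[K]$ now gives $n-\operatorname{tr}X'\le\gamma n/8$. By Proposition 1, the second step ends at $I$. □

## 2 Proof of Theorem 2

From here on $n=Kc$, and constants may depend on all fixed parameters. Put $t=\sqrt{\log c/c}$, so that $tc=h$ and $th=\log c$.

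We first use most of the edges to find many permutations that are almost locally optimal. We then use the remaining edges to select one that is exactly locally optimal.

### 2.1 Moment Estimates

An *arc* is an ordered pair $\alpha=(u,v)$ of vertices in one community. Its reverse is $\bar\alpha=(v,u)$, and it is a *loop* if $u=v$. For $\alpha=(u,v)$ in $C_i$ and $\beta=(w,z)$ in $C_j$, put
$$\xi_{\alpha\beta}=a_{uw}b_{vz},\qquad v_{\alpha\beta}=v_{ij},\qquad\gamma_{\alpha\beta}=\gamma_{ij}.$$
Then $G(X)_\alpha=\sum_\beta X_\beta\xi_{\alpha\beta}$.

A *form* is a sum $Y=\sum y_{\alpha\beta}\xi_{\alpha\beta}$ over unordered pairs of arcs, with deterministic $O(1)$ coefficients, satisfying two conditions. Every vertex meets $O(\log^2c)$ of the arcs that occur, and only $O(nh)$ terms are pairs of loops.

**Lemma 2.** *Every form satisfies*
$$\operatorname{Var}Y=\sum\big(v_{\alpha\beta}\,y_{\alpha\beta}^2+\gamma_{\alpha\beta}^2\,y_{\alpha\beta}\,y_{\bar\alpha\bar\beta}\big)+O(n^{1.6}),\tag{2}$$
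$$\log\mathbb Ee^{tY}=t\,\mathbb EY+\tfrac12t^2\operatorname{Var}Y+O(n^{0.6}).\tag{3}$$

*Proof.* Each vertex pair occurs in $O(\log^4c)$ terms, so the terms have a dependency graph of that degree. Call a term exceptional if its arcs are both loops, share a vertex, or are joined by an arc that occurs. There are $O(nh)$ exceptional terms, and they contribute $O(n^{1.6})$ to either side of (2).

Any other term is $a_eb_{e'}$ for distinct vertex pairs $e,e'$. It is centered, with variance $v_{\alpha\beta}$. Two such terms are uncorrelated unless they use the same two vertex pairs. The crossed arcs $(u,z)$, $(w,v)$ and their reverses do not occur, so this happens only for equal or reversed terms. Reversed terms have covariance $\gamma_{\alpha\beta}^2$. This proves (2).

For (3), we use the following bound of Féray et al. (2016, Chapter 9). If $N$ variables are bounded by $M$ and have a dependency graph of maximum degree $D$, then the $k$th cumulant of their sum has absolute value at most $2^{k-1}k^{k-2}N(D+1)^{k-1}M^k$. Here $N=O(n^2\log^4c)$ and $tD\to0$. So the cumulant series converges, and its terms of order $k\ge3$ total $O(ND^2t^3)=O(n^{0.6})$. □

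**Lemma 3.** *Let $Z>0$ be a function of independent variables, and suppose the squared bounded differences of $\log Z$ sum to at most $\sigma^2$. If $s>0$ and $\mathbb P(Z\ge1/4)\ge e^{-s}$, then $Z\ge\frac14e^{-2\sigma\sqrt s}$ with probability at least $1-e^{-s}$.*

*Proof.* McDiarmid's upper tail forces $\mathbb E\log Z\ge-\log4-\sigma\sqrt s$. Now apply the lower tail. □

### 2.2 Parameters and Reserved Edges

We choose constants $\lambda_{ij}=\lambda_{ji}\ge0$, $\mu\ge0$ and $\zeta\in(0,1)$ such that
$$x_j:=\sum_i\lambda_{ij}v_{ij}>\max\big\{\sqrt{2V_j},\ \kappa\Gamma_j-\mu V_j\big\}\quad\text{for all }j,\tag{4}$$
$$\frac14\sum_{i,j}\lambda_{ij}^2v_{ij}q_iq_j+\frac{\mu^2}2\sum_iV_iq_i\le(1-\zeta)\sum_iq_i\quad\text{for all }q\in[0,1]^K.\tag{5}$$

In case (b), take $\lambda_{ij}=2\mu$, with $\mu$ slightly below $\sqrt{2/(3V)}$. The left side of (5) is then at most $\frac32\mu^2V\sum_i q_i$. Also $2\mu V>\sqrt{2V}$ and $3\mu V>\kappa\Gamma$, which give (4).

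In case (a), put $\theta_0=V_{\max}/(V_{\max}+V_{\min})<1$, and take $\mu=0$ and $\lambda_{ij}^2=2\theta_0^{-1/2}\max(V_i^{-1},V_j^{-1})$. Then (4) holds. Since $\lambda_{ij}^2\le2\theta_0^{1/2}(V_i^{-1}+V_j^{-1})$, condition (5) holds with $1-\zeta=\theta_0^{1/2}$.

Choose $z_j$ strictly above the maximum in (4), and $\varepsilon>0$, with $z_j+2\varepsilon<x_j$ for all $j$. Then take a constant $\delta\in(0,1/40)$ small enough in terms of these choices. Put $r=\lceil1/\delta\rceil$ and $L=\lfloor\log c\rfloor$.

Enlarge the prescribed vertices to a set $S$ with $\ell=\kappa h+O(L)$ vertices per community, where $L$ divides $c-\ell$. Label the vertices by $\mathbb Z_L$, evenly on each $C_i\setminus S$ and as evenly as possible on each $C_i\cap S$. Let $\Pi$ be the set of community-preserving permutations that fix $S$ pointwise and raise the label of every other vertex by one. The reverse of a non-loop arc of a member of $\Pi$ belongs to no member of $\Pi$.

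Call a vertex pair *late* if its labels differ by one of $\pm1,\dots,\pm(r+1)$, and *early* otherwise. Each vertex lies in $O(n/L)$ late pairs, of which $O(h/L)$ lead to $S$. Define $a',b'$ by setting the late and diagonal entries of $a,b$ to zero, and put $G'(\pi)=a'P_\pi b'$.

Say that a matrix $M$ has *margin $\eta$ and defect $d\in\mathbb R_{\ge0}^n$ at $\pi$* if, for every $P_\sigma\in\mathcal P$,
$$\langle M,P_\sigma-P_\pi\rangle\le h\sum_{u:\,\sigma u\ne\pi u}(d_u-\eta).$$
Our goal is a positive margin and zero defect for $G(P_\pi)$.

The permutations $\sigma$ and $\pi$ map $\{u:\sigma u\neq\pi u\}$ onto the same set. This gives the following **perturbation rule**. Adding a matrix whose within-community entries are bounded in absolute value by $h(\eta'+s_u+s'_v)$ changes the margin to $\eta-2\eta'$ and the defect to $d_u+2s_u+2s'_{\pi u}$.

### 2.3 Approximate Local Maxima

For $\pi\in\Pi$ and $U\subseteq[n]\setminus S$, define
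$$H_\pi^U=t\sum_{\{w,w'\}\subseteq U}\lambda_{ww'}\,a'_{ww'}b'_{\pi w,\pi w'}-t\mu\sum_{w\in U}\sum_{u\in[n]}a'_{uw}b'_{\pi w,u},$$
where $\lambda_{ww'}=\lambda_{ij}$ for $w\in C_i$, $w'\in C_j$. Put $H_\pi=H_\pi^{[n]\setminus S}$. Let $\mathbb P_\pi$ be the law with density $Z_\pi=e^{H_\pi}/\mathbb Ee^{H_\pi}$. The first sum raises the gradient along $\pi$, and the second lowers it along the true correspondence.

By (3), every form $Y$ satisfies
$$\log\mathbb E_\pi e^{tY}=t\,\mathbb EY+t\operatorname{Cov}(H_\pi,Y)+\tfrac12t^2\operatorname{Var}Y+O(n^{0.6}).\tag{6}$$

**Lemma 4.** *Let $m=\lceil n^{1-4\delta}\rceil$. With $\mathbb P_\pi$-probability at least $1-e^{-m/2}$, the matrix $G'=G'(\pi)$ has margin $2\varepsilon$ at $\pi$ with an integer defect satisfying $\|d\|_2^2\le n^{1-3\delta}$.*

*Proof.* A *matching* is a set of entries in distinct rows and distinct columns. For $u,v\in C_j\setminus S$, call the entry $(u,v)$ *bad* in the following cases:

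- Type I: $v=\pi u$ and $G'_{uv}<(z_j+2\varepsilon)h$.
- Type II: $v=u$ and $G'_{uv}>z_jh$.
- Type III: $v\notin\{u,\pi u\}$ and $G'_{uv}>z_jh$.

*Bad entries.* Fix a matching $M$ of $k=\lceil m/3\rceil$ positions of one type. For constants $\theta_j$, let $Y=\sum_{(u,v)\in M}\theta_jG'_{uv}$, where $j$ is the community of $u$. The terms of $Y$ are pairs $\{\alpha,\beta\}$ with $\alpha\in M$ and $\beta$ an arc of $\pi$.

Only $o(kc)$ of these pairs involve a late or diagonal entry, have $\beta$ a loop, or have $\beta$ or $\bar\beta$ in $M$. The others are distinct, and their reverses occur in neither $Y$ nor $H_\pi$. Their coefficient in $H_\pi$ is $t\lambda_{ij}$, $-t\mu$ or $0$, according to the type. Also, $\mathbb EG'_{uv}$ is $(\kappa\Gamma_j+o(1))h$ for Type II and $O(1)$ otherwise. So (2), its polarization and (6) give
$$\log\mathbb E_\pi e^{tY}=\log c\sum_{(u,v)\in M}\big(\theta_jg_j+\tfrac12\theta_j^2V_j\big)+o(k\log c),$$
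where $g_j$ equals $x_j$, $\kappa\Gamma_j-\mu V_j$ and $0$ for Types I, II and III respectively.

For Types I and II, Chernoff's bound shows that all of $M$ is bad with probability at most $c^{-(c_1-o(1))k}$, where $c_1>0$ does not depend on $\delta$. There are at most $\binom nk\le c^{(4\delta+o(1))k}$ choices of $M$.

For Type III, the probability is at most $c^{-(\min_jz_j^2/(2V_j)-o(1))k}$, and the minimum exceeds $1$. There are at most $\binom{n^2}k\le c^{(1+4\delta+o(1))k}$ choices.

For small $\delta$, the bad entries therefore contain no matching of size $m$, except with probability $e^{-m}$.

*Large entries.* Changing one vertex pair changes $H_\pi$ by $O(t)$. So under $\mathbb P_\pi$, the conditional law of a pair given any other pairs has density $1+O(t)$ relative to its original law.

Consider a signed sum of $G'$ over any matching of size $k$. It has at most $kn$ terms, and each vertex pair occurs in at most four. The terms whose two factors use the same pair total $O(kh)$. Reveal the pairs in a fixed order, and assign every other term to the second of its pairs to be revealed. This gives at most $kn$ bounded increments, each with conditional mean $O(t)$, so the total drift is $O(kh)$.

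By Azuma's inequality, the sum is at least $kRh$ with probability $\exp(-\Omega(kR^2\log c))$, whenever $R$ is at least a large constant $R_0$. There are at most $(2n^2)^k$ signed matchings. Hence, for each $R=2^iR_0\le n$, the entries with $|G'_{uv}|\ge Rh$ contain no matching of size $\lceil m/R^2\rceil$, except with probability $e^{-m}$.

*The defect.* By König's theorem, at most $m$ lines (rows or columns) cover the bad entries. Give a large constant weight to these lines and to the lines indexed by $S$. For each $R$, add weight $2R$ to at most $m/R^2$ lines covering the entries with $|G'_{uv}|\ge Rh$. The resulting row and column weights $s,s'$ have Euclidean norm $O(\sqrt m\log n)$.

Within each $C_j$, replace every bad entry, and every entry in a line of $S$, by $(z_j+2\varepsilon)h$ if it lies on $\pi$ and by $0$ otherwise. The new matrix has margin $2\varepsilon$ and zero defect. It differs from $G'$ by at most $h(s_u+s'_v)$ in entry $(u,v)$. Apply the perturbation rule and round the defect up. □

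The *overlap* of $\pi,\pi'\in\Pi$ is the number of vertices outside $S$ on which they agree.

**Proposition 3.** *W.h.p. the early pairs determine a family $\mathcal F\subset\Pi$ of size $\lceil\exp(n^{1-2\delta})\rceil$, with pairwise overlaps below $n^{1-\delta}$, all of whose members satisfy the conclusion of Lemma 4.*

*Proof.* By (2) and (5), with $q_i=|U\cap C_i|/c$,
$$\operatorname{Var}H_\pi^U\le2(1-\zeta)|U|\log c+O(n^{0.6}).\tag{7}$$
Put $k_0=n^{1-12\delta}$. For $k'\ge k_0$, let $\mathcal T_\pi(k')$ be the event that
$$H_\pi^U\le\operatorname{Var}H_\pi^U+\tfrac\zeta2|U|\log c\qquad\text{whenever }|U|\ge k'.$$

Up to $O(n^{0.6})$, we have $\mathbb EH_\pi^U=0$ and $\operatorname{Cov}(H_\pi,H_\pi^U)=\operatorname{Var}H_\pi^U$. Apply (6) with $tY=\zeta H_\pi^U/4$. A given set of size $k\ge k_0$ then violates the inequality with $\mathbb P_\pi$-probability at most $c^{-(\zeta^2/16-o(1))k}$. There are at most $c^{(12\delta+o(1))k}$ such sets. For small $\delta$, it follows that
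$$\mathbb P_\pi(\mathcal T_\pi(k'))\ge1-e^{-k'}.\tag{8}$$

Suppose $\pi,\pi'$ agree outside $S$ exactly on $U$, and let $k=|U|$. The common terms of $H_\pi$ and $H_{\pi'}$ are those of $H_\pi^U$, and no reversed terms occur. Lemma 2 and (7) give
$$\mathbb EZ_\pi Z_{\pi'}\le c^{2k}e^{O(n^{0.6})}.\tag{9}$$
If $k\ge k'$, we instead bound $H_\pi^U$ using $\mathcal T_\pi(k')$, and apply Lemma 2 to $H_\pi-H_\pi^U+H_{\pi'}$. This gives
$$\mathbb E\big[Z_\pi Z_{\pi'}\mathbf 1_{\mathcal T_\pi(k')}\big]\le\exp\Big(\tfrac12\operatorname{Var}H_\pi^U+\tfrac\zeta2k\log c+O(n^{0.6})\Big)\le c^{(1-\zeta/2+o(1))k}.$$

Two independent uniform members of $\Pi$ have overlap $k\ge k_0$ with probability at most
$$\binom nk\Big(\frac{eL}{c-\ell}\Big)^k\le c^{-(1-12\delta-o(1))k}.$$
Summing over $k\ge k'$, we obtain for small $\delta$
$$\frac1{|\Pi|^2}\sum_{\text{overlap}(\pi,\pi')\ge k'}\mathbb E\big[Z_\pi Z_{\pi'}\mathbf 1_{\mathcal T_\pi(k')}\big]\le e^{-2k'}.\tag{10}$$

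Let $Z=|\Pi|^{-1}\sum_\pi Z_\pi$. By (8)–(10), the average of $Z_\pi\mathbf 1_{\mathcal T_\pi(k_0)}$ has mean at least $1/2$ and second moment at most $c^{(2+o(1))k_0}$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge1/4)\ge c^{-3k_0}$. Lemma 3 applies with $\sigma^2=O(n^2t^2)=O(n\log n)$. Thus $Z\ge\exp(-n^{1-5\delta})$ w.h.p.

Put $k_1=n^{1-\delta}$. Call $\pi$ good if $\mathcal T_\pi(k_1)$ and the conclusion of Lemma 4 both hold. By Lemma 4, (8) and Markov's inequality, w.h.p. the other permutations contribute at most $e^{-m/4}\le Z/2$ to $Z$.

Let $\nu$ be the law on good permutations proportional to $Z_\pi$. By (10) and Markov's inequality, w.h.p.
$$(\nu\otimes\nu)(\text{overlap}\ge k_1)\le4\exp(2n^{1-5\delta}-k_1).$$
So $\lceil\exp(n^{1-2\delta})\rceil$ independent samples from $\nu$ have all overlaps below $k_1$ with positive probability. □

### 2.4 Exact Local Maxima

The next lemma repairs one row, at the cost of discarding part of the family.

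**Lemma 5.** *Fix $c_0>0$. Let $\phi_w$, $w\in N$, be independent centered Bernoulli variables with variances $\omega_w\ge c_0$. Write $\langle y,z\rangle_\omega=\sum_w\omega_wy_wz_w$. For each $\pi$ in a finite family, take a vector $z^\pi\in[-1,1]^N$ with all $|z_w^\pi|\ge c_0$, and at most $n$ vectors $y^{\pi,v}\in[-1,1]^N$. Assume that, uniformly,*
$$\langle z^\pi,z^{\pi'}\rangle_\omega=o(|N|)\quad(\pi\ne\pi'),\qquad\langle z^\pi,y^{\pi,v}\rangle_\omega=o(|N|).$$
*Let $0<\theta=o(1)$ and $J=\theta^2|N|$, with $J/\log n\to\infty$. If the family has at least $e^J$ members, then with probability $1-e^{-\Omega(J)}$, at least an $e^{-2J}$ fraction of them satisfy*
$$\langle\phi,z^\pi-y^{\pi,v}\rangle\ge\tfrac12c_0^3\theta|N|\qquad\text{for all }v.\tag{11}$$

*Proof.* Let $Z_\pi=e^{\theta\langle\phi,z^\pi\rangle}/\mathbb Ee^{\theta\langle\phi,z^\pi\rangle}$, and let $Z$ be its average over the family. For vectors $z$ with bounded entries,
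$$\log\mathbb Ee^{\theta\langle\phi,z\rangle}=\tfrac12\theta^2\langle z,z\rangle_\omega+o(J).$$
Hence $\mathbb EZ_\pi Z_{\pi'}=e^{o(J)}$ for $\pi\ne\pi'$, and $\mathbb EZ_\pi^2\le e^J$. It follows that $\mathbb P(Z\ge1/4)\ge e^{-o(J)}$. By Lemma 3 with $\sigma^2=J$, for any fixed $\eta>0$ we have $Z\ge e^{-\eta J}$ with probability $1-e^{-\Omega(J)}$.

Under the density $Z_\pi$, the $\phi_w$ remain independent, with means $\theta\omega_wz_w^\pi+O(\theta^2)$. The left side of (11) then has mean at least $(c_0^3-o(1))\theta|N|$. Likewise $\langle\phi,z^\pi\rangle$ has mean at most $(1/4+o(1))\theta|N|$.

Call $\pi$ successful if (11) holds and $\langle\phi,z^\pi\rangle\le\theta|N|$. By Hoeffding's inequality, failure has tilted probability at most $e^{-c_2J}$ for a constant $c_2\in(0,1)$. So the unsuccessful members contribute at most $e^{-c_2J/2}$ to $Z$, with probability $1-e^{-\Omega(J)}$. Take $\eta=c_2/4$. Each successful member has $Z_\pi\le e^J$, and the claim follows. □

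*Proof of Theorem 2.* Condition on the early pairs and on the family $\mathcal F$ of Proposition 3. For $1\le k\le r$, let $N_k(u)$ be the set of vertices outside $S$ whose label exceeds that of $u$ by $k$. Then $|N_k(u)|=\Theta(n/L)$. The pairs $\{u,w\}$ with $w\in N_k(u)$ are late, and none occurs for two different $(u,k)$.

**Step 1: Reveal the rest of $B$.** For a late pair $e$, we have $\mathbb E[a_e\mid b_e]=\rho_eb_e$. Given $B$, the residuals $\phi_e=a_e-\rho_eb_e$ are independent centered Bernoulli variables. Their variances $\omega_e$ are functions of $b_e$. Since $p_{ij},\rho_{ij}\in(0,1)$, all $\omega_e$ and all $|b_{uv}|$ are at least a constant $c_0>0$.

Let $\hat a$ denote $a$ with all unrevealed residuals set to zero. Initially, an entry of $\hat aP_\pi b-G'(\pi)$ is a sum of $O(n/L)$ bounded terms, with each late pair occurring $O(1)$ times. Only $O(h/L)$ of these terms have nonzero conditional mean. By McDiarmid's inequality, all entries are $O(hL^{-1/4})=o(h)$, except with probability $n^{-\omega(1)}$. We discard the permutations for which this fails. W.h.p. at least half remain.

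For each $(u,k)$, define vectors on $N_k(u)$ by
$$z^\pi_w=b_{\pi w,\pi u},\qquad y^{\pi,v}_w=b_{\pi w,v}\quad(v\ne\pi u).$$
Each inner product required in Lemma 5 has the form
$$\sum_{w\in N_k(u)}\omega_{uw}\,b_{\pi w,\pi u}\,b_{\pi'w,v},$$
where either $\pi'\ne\pi$, or $\pi'=\pi$ and $v\ne\pi u$.

The pair $\{\pi w,\pi u\}$ is late. So a term has conditional mean zero unless this pair equals $\{u,w\}$ or $\{\pi'w,v\}$. By the overlap bound, that happens for at most $n^{1-\delta}+2$ values of $w$. Each late pair occurs in at most three terms, so a deviation of $n^{1-\delta/2}$ has probability $\exp(-\Omega(n^{1-\delta}))$. A union bound over $\pi,\pi'\in\mathcal F$ and $u,v,k$ shows that w.h.p. all these inner products are $o(n/L)$.

**Step 2: Repair in $r$ rounds.** We maintain the following invariant. Before round $k$, for every remaining $\pi$, the matrix $\hat aP_\pi b$ has margin $2\varepsilon-(k-1)\varepsilon/r-o(1)$ and an integer defect with
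$$\|d\|_2^2\le m_k:=n^{1-(k+2)\delta}.$$
It holds for $k=1$. If $m_k<1$, the defect is zero and the round is skipped.

Otherwise there are at most $(n+1)^{m_k}$ possible defects. Keep only the permutations with the most common one, $d$. Its support $T$ has $|T|\le m_k$. For each $u\in T$ in turn, reveal $\phi_{uw}$ for $w\in N_k(u)$. Since $\hat a$ is symmetric, this changes row $u$ and also the rows $w\in N_k(u)$. We treat the two effects separately.

*Row $u$.* Apply Lemma 5 with $\theta=2d_uh/(c_0^3|N_k(u)|)$. Here $\theta=o(1)$, because $d_u^2\le n^{1-3\delta}$, and $J=\Theta(d_u^2\log^2c)$. Keep the permutations satisfying (11). For these, entry $(u,\pi u)$ gains at least $d_uh$ relative to every other entry of its row, which cancels the defect $d_u$.

Over all rows and rounds, the family shrinks by a factor of at most $\exp(O(n^{1-3\delta}\log^2n))$. So it always has at least $|\mathcal F|^{1/2}\ge e^J$ members, as Lemma 5 requires. The failure probabilities sum to $o(1)$.

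*The rows $w$.* The remaining change in this round is
$$\Delta_{wv}=\sum_{u\in T:\ w\in N_k(u)}\phi_{uw}\,b_{\pi u,v}.$$
Condition on the start of the round and fix $\pi\in\mathcal F$. The variables $s_w=\max_v|\Delta_{wv}|/h$ are independent, since they use disjoint sets of residuals. Put $\vartheta=h^2/m_k\ge n^{3\delta}$ and $\eta'=\varepsilon/(2r)$. Hoeffding's inequality gives $\mathbb P(s_w\ge s)\le2ne^{-2\vartheta s^2}$. Integrating this tail,
$$\mathbb E\exp\big(\vartheta s_w^2\mathbf 1\{s_w>\eta'\}\big)\le1+4ne^{-\vartheta\eta'^2}\le1+1/n .$$
Therefore
$$\mathbb P\Big(\sum_ws_w^2\mathbf 1\{s_w>\eta'\}\ge m_kn^{-2\delta}\Big)\le\exp(1-h^2n^{-2\delta})=o(1/|\mathcal F|).$$

So w.h.p. this sum is below $m_kn^{-2\delta}$ for every $\pi\in\mathcal F$, and in particular for the survivors. By the perturbation rule, the margin drops by $\varepsilon/r$, and we may take the new defect to be $\lceil2s_w\rceil\mathbf 1\{s_w>\eta'\}$. Its squared norm is $O(m_kn^{-2\delta})\le m_{k+1}$. This restores the invariant.

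**Step 3: Reveal everything.** Since $m_{r+1}<1$, every survivor now has zero defect and margin $\varepsilon-o(1)$. Choose one survivor $\pi$, and then reveal the unused residuals. Each entry changes by a sum of $O(n/L)$ independent, centered, bounded terms. W.h.p. all these changes are $o(h)$. So $G(P_\pi)$ has positive margin and zero defect, and $P=P_\pi$ has the required properties. □

## 3 Proof of Theorem 3

### 3.1 Ascent Direction

Put $\Phi(X)=\langle G(X),X-I\rangle$. Below, $\mathbb E\Phi(X)$ is the mean over the graphs with $X$ held fixed.

**Proposition 4.** *Fix $C>0$. In a balanced model, w.h.p. every $X\in\mathcal D$ with $\operatorname{tr}X\le Ch$ satisfies*
$$\Phi(X)-\mathbb E\Phi(X)\le\big(\sqrt{6V}+o(1)\big)Kch .$$

*Proof.* Identify a set $F$ of arcs with its indicator matrix. Call $F$ *regular* if its in- and out-degrees are at most $\log^2c$, it has $c\pm c^{2/3}$ arcs in each community, and it has at most $2Ch$ loops.

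Given $X$, include each arc $\alpha$ in $F$ independently with probability $X_\alpha$. Then $F$ is regular except with probability $n^{-\omega(1)}$, and always $|\Phi(F)|\le n^4$. For all graphs, the average of $\Phi(F)$ over $F$ is $\Phi(X)+O(n)$, since only the terms $\xi_{\alpha\alpha}$ are affected by the rounding. So it suffices to prove the bound simultaneously for all regular $F$.

For regular $F$, the quantity $\Phi(F)$ is a form. Apart from $O(nh)$ terms, its coefficients are $2$ on pairs of non-loop arcs of $F$, and $-1$ on pairs consisting of such an arc and a loop. Thus
$$\sum v_{\alpha\beta}y_{\alpha\beta}^2=(3KV+o(1))c^2.\tag{12}$$

Let $F^\circ$ consist of the non-loop arcs of $F$ whose reverses also lie in $F$. Write $|F^\circ|=2p$ and $|F|=2p+q$. Split $\Phi(F)=Y_1+Y_2$, where $Y_1=\frac12\Phi(F^\circ)$. Write (12) as $S_1+S_2$, where $S_1$ comes from the terms of $\Phi(F^\circ)$.

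Apart from $O(nh)$ exceptions, only the terms of $\Phi(F^\circ)$ have their reverses present. Since $\gamma_{ij}^2\le v_{ij}$, equation (2) gives
$$\operatorname{Var}Y_1\le\tfrac12S_1+o(c^2),\qquad\operatorname{Var}Y_2\le\tfrac12S_1+S_2+o(c^2).$$

Given $p$ and $q$, there are at most $\binom{n^2}p\le c^pe^{O(n)}$ choices of $Y_1$, and at most $c^{p+q}e^{O(n)}$ choices of $Y_2$. Fix $\theta>0$. By (3) and a union bound, w.h.p. every regular $F$ satisfies
$$Y_1-\mathbb EY_1\le\frac{\theta t}2\operatorname{Var}Y_1+\frac{p\log c+O(n)}{\theta t},$$
$$Y_2-\mathbb EY_2\le\frac{\theta t}2\operatorname{Var}Y_2+\frac{(p+q)\log c+O(n)}{\theta t}.$$
We have $2p+q=(1+o(1))Kc$. The two bounds therefore add up to at most
$$\Big(\frac{3\theta V}2+\frac1\theta+o(1)\Big)Kch .$$
Take $\theta=\sqrt{2/(3V)}$. □

*Proof of Theorem 3(i).* Work on the events of Propositions 1 and 4, and of Lemma 1 for all $K!$ orders. Here $W=O(ch)$, and $C$ is a large constant.

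Suppose $K\kappa h\le\operatorname{tr}X\le Ch$. By (1), $\mathbb E\Phi(X)=-\Gamma c\operatorname{tr}X+O(h^2)$. So
$$\langle G(X),I-X\rangle\ge\big(\kappa\Gamma-\sqrt{6V}-o(1)\big)Kch=\Omega(ch).\tag{13}$$

If $Ch\le\operatorname{tr}X\le n-\gamma n/8$, Lemma 1 gives
$$\langle G(X),I-X\rangle\ge\gamma\operatorname{tr}X\,(n-\operatorname{tr}X)-6W>0 .$$
For every remaining $X\ne I$, the strict row dominance in Proposition 1 gives the claim. □

### 3.2 Seeded Convergence

*Proof of Theorem 3(ii).* Take $C$ so large that $12W/(\gamma Ch)\le\min(c/2,\gamma n/8)$.

Suppose a step starts with trace at least $Ch$. By Proposition 2, its first block finishes with trace at least $c/2$. All later iterates in that step then have trace at least $Ch$. By Proposition 2 again, the step ends with $n-\operatorname{tr}X\le\gamma n/8$, and the next step ends at $I$.

Suppose instead that a step starts at $X$ with $\operatorname{tr}X<Ch$. The seeds ensure $\operatorname{tr}X\ge K\kappa h$. By (13), some block $j$ has $\langle G(X)_{jj},Q_j-X_j\rangle=\Omega(ch)$, and this block comes first with probability $1/K$. By Lemma 1, the coefficient of $w^2$ in its line search is at least $-4W=-O(ch)$. Its update therefore raises $f$ by $\Omega(ch)$.

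The objective never decreases. By Lemma 1, it varies by only $O(ch)$ over $\{X\in\mathcal D:\operatorname{tr}X<Ch\}$. So only $O(1)$ such gains can occur, and the expected number of steps starting with trace below $Ch$ is $O(1)$. □
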